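\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\be}{\mathbf e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Argmin}{Argmin}

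\begin{document}
\title{A sharp momentum condition for FISTA to be minimizing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Bui, and Wang proved that the function values generated by FISTA have the infimum as their limit inferior, whether or not a minimizer exists. They asked if the values converge. We show that they do, and we determine how far the momentum can be increased. Suppose that the momentum coefficients $\alpha_n$ lie in $[0,1]$ and that $1-\alpha_n$ is decreasing up to a constant factor. Then the values converge to the infimum for every convex problem if and only if $\sum(1-\alpha_n)=+\infty$. When this series converges, the values may stay bounded away from the minimum even for a smooth convex function on $\RR^8$.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, with inner product $\scal{\cdot}{\cdot}$ and norm $\norm{\cdot}$. We work under the following standing hypotheses.

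\begin{assumption}\label{a:1}
The function $f\colon\HH\to\RR$ is convex and differentiable with a $\beta$-Lipschitz gradient, where $\beta>0$. The function $g\colon\HH\to\left]-\infty,+\infty\right]$ is proper, lower semicontinuous, and convex. The step size $\gamma$ lies in $\left]0,1/\beta\right]$.
\end{assumption}

The objective to be minimized and the forward-backward operator are
\[
h\coloneqq f+g\qquad\text{and}\qquad T\coloneqq\Prox_{\gamma g}\circ(\Id-\gamma\nabla f).
\]
We allow $\Argmin h=\varnothing$ and $\inf h=-\infty$. The accelerated method of Nesterov \cite{Nes} and of Beck and Teboulle \cite{BT}, written with general momentum coefficients, is as follows.

\begin{algorithm}[FISTA]\label{alg}
Given $(\alpha_n)_{n\ge1}$ in $[0,1]$ and $y_1=x_0\in\HH$, iterate
\[
(\forall n\ge1)\qquad x_n\coloneqq Ty_n,\qquad y_{n+1}\coloneqq x_n+\alpha_n(x_n-x_{n-1}).
\]
\end{algorithm}

\emph{Our goal is to find the momentum sequences for which $h(x_n)\to\inf h$ on every problem.}

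Bauschke, Bui, and Wang \cite{BBW} considered the coefficients
\begin{equation}\label{e:tau}
\alpha_n=\frac{\tau_n-1}{\tau_{n+1}},\qquad\text{where}\quad 1\le\tau_n\le\tau_{n+1}\le\frac{1+\sqrt{1+4\tau_n^2}}{2}.
\end{equation}
Their general result \cite[Theorem~5.3]{BBW} is that $\varliminf h(x_n)=\inf h$. They obtained a full limit in three cases: when $(\tau_n)$ is bounded; when $\inf h>-\infty$ and $\sup(n/\tau_n)<+\infty$; and for the Beck--Teboulle sequence (see also \cite{VSBV}). The remaining cases form their open problem P1.

More is known when a minimizer exists. Attouch and Cabot \cite{AC} gave rates for general coefficients under a condition of Nesterov type. The range $1-\alpha_n\sim r/n$ with $0<r<3$ is treated in \cite{AAD,ACR}. For the classical parameters, the iterates converge weakly \cite{BFN,JR}, though not always strongly \cite{BTu}. For smooth functions that are unbounded below, Sakabe \cite{Sak} showed that Nesterov's method finds the point of least norm in the closed domain of the conjugate.

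The closest model for our result concerns the equation $\ddot x+a(t)\dot x+\nabla h(x)=0$ with decreasing $a$. Cabot, Engler, and Gadat \cite{CEG} showed that $\int^\infty a=+\infty$ implies $h(x(t))\to\min h$ when $h$ is convex and \emph{coercive}. Their proof uses the boundedness of the trajectory, which is not available here. For $a(t)=r/t$, problems without minimizers are covered in \cite{ACPR}.

Put $a_n\coloneqq1-\alpha_n$. Given $\kappa\ge1$, we call $(\alpha_n)$ \emph{$\kappa$-regular} if
\begin{equation}\label{e:reg}
a_n\le\kappa a_k\quad\text{whenever }1\le k\le n,
\end{equation}
and \emph{regular} if this holds for some $\kappa$. All increasing sequences and all sequences \eqref{e:tau} are regular. Our \textbf{main results} are these.
\begin{itemize}
\item If $(\alpha_n)$ is regular and $\sum a_n=+\infty$, then $h(x_n)\to\inf h$ on every problem, with an explicit estimate for the last iterate (Theorem~\ref{t:pos}). This settles P1 (Corollary~\ref{c:P1}). It also covers momentum far larger than \eqref{e:tau} permits, such as $a_n\sim1/(n\log n)$.
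\item If $\sum a_n<+\infty$, then $\varliminf h(x_n)>\inf h$ on some problem in $\RR^8$. The objective can be chosen smooth and with minimizers (Theorem~\ref{t:neg}).
\item Consequently, for regular momentum, $\sum a_n=+\infty$ is \emph{necessary and sufficient}, both for the conclusion of \cite[Theorem~5.3]{BBW} and for convergence of the values (Theorem~\ref{t:iff}). The regularity hypothesis cannot be omitted (Example~\ref{x:irr}).
\end{itemize}

To our knowledge, these statements are new. Necessity does not follow from the continuous model, where integrable damping keeps the energy above its minimum \cite{CEG}. The algorithm dissipates energy even when $\alpha_n\equiv1$ (Remark~\ref{r:diss}), and a counterexample must evade this effect.

Several of our tools come from earlier work. The energy and distance inequalities in Lemma~\ref{l:step} are standard \cite{AA,AC,BBW}, and the weights \eqref{e:w} are truncated versions of those in \cite{AC}. Making an iteration follow a slowly turning curve goes back to Hundal \cite{Hun}. Bauschke and Tung \cite{BTu} apply that idea to FISTA in infinite dimensions, and they too locate each iterate by an intermediate value argument. Oscillation in a widening valley appears in Morteza's nonconvergent Nesterov trajectories \cite{Mor}, along which the values do converge. We recover a function from its subgradients by the usual convex interpolation formula; see \cite{THG}.

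Section~\ref{s:aux} contains a lemma on real sequences and a lemma on a curve, whose proofs are in the appendices. Section~\ref{s:step} analyzes single steps, and Section~\ref{s:par} discusses the momentum. The main results are proved in Section~\ref{s:main}, and Section~\ref{s:open} lists open problems.

Our notation follows \cite{BC}; in particular, ``increasing'' and ``decreasing'' are meant in the weak sense. We regard $\CC^m$ as the real Hilbert space $\RR^{2m}$. Estimates involving $O(\cdot)$ or $o(1)$ as $t\to+\infty$ are uniform in all other variables.

\section{Auxiliary results}\label{s:aux}

For every integer $M\ge1$, define weights by
\begin{equation}\label{e:w}
w^M_{M+1}\coloneqq0,\qquad w^M_n\coloneqq1+\alpha_nw^M_{n+1}\quad(1\le n\le M).
\end{equation}
The first lemma takes the place of a boundedness assumption on the iterates.

\begin{lemma}\label{l:seq}
Let $(\alpha_n)$ be $\kappa$-regular, let $N\ge1$, and let $\mu,\varphi,\varepsilon_1,\dots,\varepsilon_N$ be nonnegative numbers such that
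\begin{equation}\label{e:seq}
(\forall M\in\{1,\dots,N\})\qquad\mu\sum_{n=1}^Mw_n^M\le\varphi+\sum_{n=1}^Mw_n^M\varepsilon_n.
\end{equation}
Then $\mu\sum_{n=1}^Na_n\le160\kappa^2\bigl(\varphi+\sum_{n=1}^Na_n\varepsilon_n\bigr)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The counterexample uses a curve in $\CC^3$ that runs around larger and larger circles, taking the three coordinate planes in turn. Fix an increasing $C^\infty$ function $\chi\colon\RR\to[0,\pi/2]$ that equals $0$ on $\left]-\infty,1\right]$ and $\pi/2$ on $\left[2,+\infty\right[$. For $k\ge0$, set
\[
S_k\coloneqq\ee^{5k^2},\qquad R_k\coloneqq\ee^{3k^2},
\]
and let $\be_k$ be the standard basis vector of $\CC^3$ whose index is $k$ modulo $3$. For $k\ge1$ and $t\in[S_k,S_{k+1}]$, put
\[
b_{k-1}(t)\coloneqq\cos\chi(t/S_k),\qquad b_k(t)\coloneqq\sin\chi(t/S_k),\qquad b_j(t)\coloneqq0\quad(j\ne k-1,k).
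\]
Each $b_k$ is smooth and nonnegative on $\left[S_1,+\infty\right[$ and vanishes outside $[S_k,2S_{k+1}]$. Moreover, $\sum_kb_k^2=1$ and $b_k^{(j)}(t)=O(t^{-j})$ for $j=1,2,3$. Define
\begin{equation}\label{e:q}
q(t)\coloneqq\sum_{k\ge0}R_kb_k(t)\ee^{\ii t/R_k}\be_k\qquad(t\ge S_1).
\end{equation}
Since $R_k=S_k^{3/5}$, we have $\norm{q(t)}\le t^{3/5}$.

For large $t$, the set $A(t)\coloneqq\{k\mid S_k/2\le t\le3S_{k+1}\}$ consists of one integer or of two consecutive integers. If $k\notin A(t)$, then $b_k=0$ on $[2t/3,4t/3]$. Thus $q$ maps this interval into the complex span $E(t)$ of $\{\be_k\}_{k\in A(t)}$. For $k\in A(t)$ we have $\log t=5k^2+O(k)$, so $R_k=t^{3/5+o(1)}$. Differentiation gives
\begin{equation}\label{e:der}
q'=\sum_k(\ii b_k+R_kb_k')\ee^{\ii t/R_k}\be_k,\qquad
q''=\sum_k\Bigl(-\frac{b_k}{R_k}+2\ii b_k'+R_kb_k''\Bigr)\ee^{\ii t/R_k}\be_k.
\end{equation}
In particular, $\norm{q'}^2=1+\sum_kR_k^2(b_k')^2$. Differentiating this identity and \eqref{e:der}, we obtain, for large $t$,
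\begin{equation}\label{e:size}
1\le\norm{q'(t)}\le2,\qquad\norm{q''(t)}\le t^{-3/5+o(1)},\qquad
|\scal{q'(t)}{q''(t)}|+\norm{q'''(t)}\le t^{-6/5+o(1)}.
\end{equation}
Finally, with $\xi\coloneqq|s-t|/t$, set
\[
\Psi(s,t)\coloneqq\begin{cases}0,&\text{if }|s-t|\le\sqrt t;\\ \min\{\xi,\xi^2\}/(\log t)^5,&\text{otherwise.}\end{cases}
\]
The second lemma says that normal vectors close to $-q''(t)$ support the whole curve up to the error $\Psi$.

\begin{lemma}\label{l:curve}
Let $t$ be sufficiently large, and let $w\in E(t)$ satisfy $\scal{w}{q'(t)}=0$ and $\norm{w+q''(t)}\le t^{-7/6}$. Then
\[
\scal{w}{q(t)}\ge\tfrac12\qquad\text{and}\qquad(\forall s\ge S_1)\quad\scal{w}{q(s)-q(t)}\le\Psi(s,t).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\section{One-step results}\label{s:step}

The operator $T$ takes its values in $\dom h$. The Beck--Teboulle inequality (\cite[Lemma~2.3]{BT}; see \cite[Lemma~3.1]{BBW} for Hilbert spaces) can be written as
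\begin{equation}\label{e:BT}
(\forall x,y\in\HH)\qquad h(Ty)+\frac{\norm{Ty-x}^2}{2\gamma}\le h(x)+\frac{\norm{y-x}^2}{2\gamma}.
\end{equation}
For the iterates of Algorithm~\ref{alg}, we write
\[
\varepsilon_n\coloneqq\frac{\norm{x_n-x_{n-1}}^2}{2\gamma}\qquad\text{and}\qquad\sigma_n\coloneqq h(x_n)+\varepsilon_n\qquad(n\ge1).
\]

\begin{lemma}[a step of the algorithm]\label{l:step}
Let $z\in\dom h$ and put $\varphi_n\coloneqq\norm{x_n-z}^2/(2\gamma)$ for $n\ge0$. Then, for every $n\ge1$:
\begin{enumerate}
\item $a_n\varepsilon_n\le\sigma_n-\sigma_{n+1}$. In particular, $(\sigma_n)$ is decreasing.
\item $\sigma_{n+1}-h(z)+\varphi_{n+1}-\varphi_n\le\alpha_n(\varphi_n-\varphi_{n-1})+2\alpha_n\varepsilon_n+\varepsilon_{n+1}$.
\item $\sigma_1-h(z)\le\varphi_0-\varphi_1+\varepsilon_1=\gamma^{-1}\scal{x_1-x_0}{z-x_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Apply \eqref{e:BT} to $(x_n,y_{n+1})$ and use $1-\alpha_n^2\ge a_n$.

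(ii): Apply \eqref{e:BT} to $(z,y_{n+1})$ and use
\[
\frac{\norm{y_{n+1}-z}^2}{2\gamma}=(1+\alpha_n)\varphi_n-\alpha_n\varphi_{n-1}+\alpha_n(1+\alpha_n)\varepsilon_n.
\]

(iii): Apply \eqref{e:BT} to $(z,x_0)$ and expand the squares.
\end{proof}

\begin{lemma}[a step along the curve]\label{l:follow}
Let $t$ be sufficiently large, let $\lambda\in[1/2,3/2]$, and let $\alpha\in[7/8,1]$. Then there exists $t_+$ such that $|t_+-t-\alpha\lambda|\le t^{-7/6}$ and the vector
\[
v\coloneqq q(t)+\alpha\bigl(q(t)-q(t-\lambda)\bigr)-q(t_+)
\]
satisfies
\[
\norm v\le t^{-1/2},\qquad\scal{v}{q(t_+)}\ge\tfrac1{10},\qquad(\forall s\ge S_1)\quad\scal{v}{q(s)-q(t_+)}\le3\Psi(s,t_+).
\]
\end{lemma}
\begin{proof}
Set $c\coloneqq\alpha(1+\alpha)\lambda^2/2\in[1/5,3]$. For $\eta\in[0,2]$, let $V(\eta)\coloneqq(1+\alpha)q(t)-\alpha q(t-\lambda)-q(t+\eta)$. Taylor expansion about $t+\eta$ and \eqref{e:size} give
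\begin{equation}\label{e:V}
V(\eta)=(\alpha\lambda-\eta)q'(t+\eta)-\bigl(c-\tfrac12(\alpha\lambda-\eta)^2\bigr)q''(t+\eta)+O(t^{-6/5+o(1)}).
\end{equation}
Using \eqref{e:size} again, we get
\[
\scal{V(\eta)}{q'(t+\eta)}=(\alpha\lambda-\eta)\norm{q'(t+\eta)}^2+O(t^{-6/5+o(1)}).
\]
The left side is continuous in $\eta$, positive at $0$, and negative at $2$. Let $\eta$ be one of its zeros and put $t_+\coloneqq t+\eta$. Then $|\eta-\alpha\lambda|\le t^{-6/5+o(1)}$, and \eqref{e:V} becomes $v=-cq''(t_+)+O(t^{-6/5+o(1)})$. This gives the bounds on $t_+$ and $\norm v$. Furthermore, $v\in E(t_+)$ and $\scal{v}{q'(t_+)}=0$. Since $6/5>7/6$, Lemma~\ref{l:curve} applies to $v/c$ at $t_+$ and yields the other two inequalities.
\end{proof}

\section{The parameter sequence}\label{s:par}

\begin{lemma}\label{l:tau}
Every sequence of the form \eqref{e:tau} lies in $[0,1]$, is $2$-regular, and satisfies $\sum a_n=+\infty$.
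\end{lemma}
\begin{proof}
The first claim is clear. Since $\tau_n\le\tau_{n+1}\le\tau_n+1$ and $a_n=(1+\tau_{n+1}-\tau_n)/\tau_{n+1}$, we have $1/\tau_{n+1}\le a_n\le2/\tau_{n+1}$. Hence $a_n\le2/\tau_{k+1}\le2a_k$ for $k\le n$, and $a_n\ge1/(\tau_1+n)$.
\end{proof}

\begin{example}
The following sequences are also regular and satisfy $\sum a_n=+\infty$:
\begin{enumerate}
\item every sequence in $[0,1]$ with $\sup\alpha_n<1$;
\item $\alpha_n=n/(n+r)$, for every $r>0$;
\item $\alpha_n=1-1/\bigl((n+2)\log(n+2)\bigr)$.
\end{enumerate}
In contrast, $\alpha_n=1-1/\bigl((n+2)\log^2(n+2)\bigr)$ and $\alpha_n\equiv1$ are regular with $\sum a_n<+\infty$.
\end{example}

\begin{remark}\label{r:diss}
Let $\HH=\RR$, $f(x)=\lambda x^2/2$ with $0<\lambda\le\beta$, $g=0$, and $\alpha_n\equiv1$. Then $x_{n+1}=(1-\gamma\lambda)(2x_n-x_{n-1})$. The characteristic roots have modulus $\sqrt{1-\gamma\lambda}<1$, so $x_n\to0$ linearly. Thus the harmonic oscillator, which shows that damping is needed in continuous time, gives no counterexample for the algorithm.
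\end{remark}

\section{FISTA}\label{s:main}

In this section, $(x_n)$ denotes the sequence of Algorithm~\ref{alg}. We begin with sufficiency.

\begin{theorem}\label{t:pos}
Suppose that $(\alpha_n)$ is $\kappa$-regular. Then, for every $z\in\dom h$ and every $N\ge1$,
\begin{equation}\label{e:main}
\bigl(\sigma_{N+1}-h(z)\bigr)\sum_{n=1}^N(1-\alpha_n)\le\frac{80\kappa^2}{\gamma}\norm{z-x_0}\bigl(\norm{z-x_0}+6\norm{x_1-x_0}\bigr).
\end{equation}
If in addition $\sum(1-\alpha_n)=+\infty$, then:
\begin{enumerate}
\item $\sigma_n\downarrow\inf h$ and $h(x_n)\to\inf h\in\left[-\infty,+\infty\right[$.
\item If $\inf h>-\infty$, then $x_n-x_{n-1}\to0$.
\item All weak sequential cluster points of $(x_n)$ minimize $h$. If $\Argmin h=\varnothing$, then $\norm{x_n}\to+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
To prove \eqref{e:main}, we may assume that $\mu\coloneqq\sigma_{N+1}-h(z)>0$. Fix $M\in\{1,\dots,N\}$ and write $w_n=w_n^M$. Multiply Lemma~\ref{l:step}(iii) by $w_1$, multiply Lemma~\ref{l:step}(ii) by $w_{n+1}$ for $1\le n<M$, and add. The result is
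\[
\sum_{n=1}^Mw_n\bigl(\sigma_n-h(z)\bigr)+\sum_{n=1}^M(w_n-\alpha_nw_{n+1})(\varphi_n-\varphi_{n-1})\le\sum_{n=1}^M(w_n+2\alpha_nw_{n+1})\varepsilon_n.
\]
By \eqref{e:w}, the second sum equals $\varphi_M-\varphi_0\ge-\varphi_0$, and $\alpha_nw_{n+1}\le w_n$. Since $(\sigma_n)$ is decreasing, it follows that
\[
\mu\sum_{n=1}^Mw_n\le\varphi_0+3\sum_{n=1}^Mw_n\varepsilon_n.
\]
We apply Lemma~\ref{l:seq} with $3\varepsilon_n$ in place of $\varepsilon_n$ and obtain
\[
\mu\sum_{n=1}^Na_n\le160\kappa^2\Bigl(\varphi_0+3\sum_{n=1}^Na_n\varepsilon_n\Bigr).
\]
By Lemma~\ref{l:step}(i) and (iii),
\[
\sum_{n=1}^Na_n\varepsilon_n\le\sigma_1-\sigma_{N+1}\le\sigma_1-h(z)\le\gamma^{-1}\norm{x_1-x_0}\norm{z-x_0}.
\]
The last two displays give \eqref{e:main}.

(i): By \eqref{e:main}, $\lim\sigma_n\le h(z)$ for every $z\in\dom h$. Also, $\inf h\le h(x_n)\le\sigma_n$.

(ii): By (i), $\varepsilon_n=\sigma_n-h(x_n)\to0$.

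(iii): The first claim follows from (i) and the weak lower semicontinuity of $h$. The second follows because a bounded subsequence would have a weak sequential cluster point.
\end{proof}

Combining Theorem~\ref{t:pos} with Lemma~\ref{l:tau} answers problem P1 of \cite{BBW}, as well as the part of their problem P2 that concerns asymptotic regularity.

\begin{corollary}\label{c:P1}
Under \eqref{e:tau}, we have $h(x_n)\to\inf h$. If moreover $\inf h>-\infty$, then $x_n-x_{n-1}\to0$.
\end{corollary}

Our second main result proves necessity. It does not require regularity.

\begin{theorem}\label{t:neg}
Let $(\alpha_n)$ be any sequence in $[0,1]$ with $\sum(1-\alpha_n)<+\infty$. Let $\HH=\RR^8$ and $\beta=\gamma=1$. Then each of the following occurs for some $x_0$ and some $f$ and $g$ satisfying Assumption~\ref{a:1}:
\begin{enumerate}
\item $f=0$, $g$ is Lipschitz continuous, $\min h=0$, and $h(x_n)=1/10$ for all large $n$.
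\item $g=0$, $\min h=0$, and $h(x_n)\to1/10$.
\item $f=0$, $\inf h=0$ is not attained, and $h(x_n)=1/10$ for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Identify $\RR^8$ with $\CC\times\CC^3$. We construct the sequence $(x_n)$ first and the function afterwards. The second component of $x_n$ will follow the curve $q$. The first will drift along a slowly turning convex polygon, which compensates for the error $\Psi$.

Fix $N\ge1$ with $\sum_{n\ge N}a_n\le1/8$. The construction depends on a number $t_N$, which we take sufficiently large after $N$ has been fixed.

\smallskip\noindent
\emph{Step 1: the second component.}
Put $t_{N-1}\coloneqq t_N-1$. For $n\ge N$, let $\lambda_n\coloneqq t_n-t_{n-1}$, and let $t_{n+1}$ and $v_{n+1}$ be given by Lemma~\ref{l:follow} for $(t,\lambda,\alpha)=(t_n,\lambda_n,\alpha_n)$. This recursion is well defined. Indeed, if $\lambda_N,\dots,\lambda_n\in[1/2,3/2]$, then
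\[
|\lambda_{n+1}-1|\le\sum_{j=N}^n\bigl(\tfrac32a_j+t_j^{-7/6}\bigr)\le\tfrac3{16}+\sum_{j\ge0}(t_N+j/2)^{-7/6}\le\tfrac12.
\]
Thus $t_n\to+\infty$ and, for $n>N$ and $m\ge N$,
\begin{equation}\label{e:vn}
\norm{v_n}\le t_{n-1}^{-1/2},\qquad\scal{v_n}{q(t_n)}\ge\tfrac1{10},\qquad\scal{v_n}{q(t_m)-q(t_n)}\le3\Psi(t_m,t_n).
\end{equation}

\smallskip\noindent
\emph{Step 2: the first component.}
Put $r_N\coloneqq8$, $p_{N-1}\coloneqq0$, and, for $n\ge N$,
\[
\vartheta_n\coloneqq\frac1{\log t_n},\qquad p_n\coloneqq p_{n-1}+r_n\ee^{\ii\vartheta_n},\qquad r_{n+1}\coloneqq\alpha_nr_n\cos(\vartheta_n-\vartheta_{n+1}).
\]
The angles decrease and lie in $\left]0,1/2\right]$. The products $\prod_{n\ge N}\alpha_n$ and $\prod_{n\ge N}\cos(\vartheta_n-\vartheta_{n+1})$ are both at least $7/8$, so $6\le r_n\le8$. For $n>N$, we have
\[
u_n\coloneqq p_{n-1}+\alpha_{n-1}(p_{n-1}-p_{n-2})-p_n=\alpha_{n-1}r_{n-1}\sin(\vartheta_{n-1}-\vartheta_n)\,\ii\ee^{\ii\vartheta_n}.
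\]
Hence $|u_n|\ge c/(t_n\log^2t_n)$, where $c$ denotes a positive absolute constant that may change from line to line. For $m\ge N$,
\begin{equation}\label{e:un}
\scal{u_n}{p_m-p_n}=-|u_n|\sum_{\min\{m,n\}<j\le\max\{m,n\}}r_j\sin|\vartheta_j-\vartheta_n|\le0.
\end{equation}
Suppose that $|t_m-t_n|>\sqrt{t_n}$, and put $\xi\coloneqq|t_m-t_n|/t_n$. At least $\xi t_n/4$ of the indices in this sum satisfy $|t_j-t_n|\ge\xi t_n/2$. On $\left]1,2t_n\right]$, the derivative of $1/\log$ has modulus at least $1/(2t_n\log^2(2t_n))$. Those indices therefore satisfy $|\vartheta_j-\vartheta_n|\ge c\min\{\xi,1\}/\log^2t_n$, and so
\[
\scal{u_n}{p_m-p_n}\le-\frac{c\min\{\xi,\xi^2\}}{\log^4t_n}.
\]
Since $t_N$ is large, this and \eqref{e:un} show that
\begin{equation}\label{e:slack}
(\forall n>N)(\forall m\ge N)\qquad\scal{u_n}{p_m-p_n}\le-3\Psi(t_m,t_n).
\end{equation}

\smallskip\noindent
\emph{Step 3: affine minorants.}
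Set $x_n\coloneqq(p_n,q(t_n))$ and $z_n\coloneqq(p_n,0)$ for $n\ge N-1$. For $n>N$, set
\[
x_n^*\coloneqq(u_n,v_n)\qquad\text{and}\qquad\ell_n\coloneqq\tfrac1{10}+\scal{x_n^*}{\cdot-x_n}.
\]
With $y_n$ given by the extrapolation formula of Algorithm~\ref{alg}, we have $y_n-x_n=x_n^*$. Moreover, $x_n^*\to0$, and $\norm{x_n^*}\le8\vartheta_N+t_N^{-1/2}\le1/N$ because $t_N$ is large. By \eqref{e:vn} and \eqref{e:slack},
\begin{equation}\label{e:ell}
(\forall n>N)(\forall m\ge N)\qquad\ell_n(x_m)\le\tfrac1{10}\quad\text{and}\quad\ell_n(z_m)\le0.
\end{equation}

\smallskip\noindent
\emph{Step 4: the initial iterates.}
Put $d\coloneqq x_N-x_{N-1}$, $\theta_1\coloneqq1$, and $\theta_{n+1}\coloneqq1+\alpha_n\theta_n$. Then $\norm d\ge8$ and $1\le\theta_N\le N$. Extend the sequence backwards to $x_0$ by requiring that $x_n-x_{n-1}=(\theta_n/\theta_N)d$ for $1\le n\le N$. With $y_1=x_0$, we get $y_n-x_n=-d/\theta_N$ for $1\le n\le N$. Define
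\[
\ell_N\coloneqq\tfrac1{10}-\theta_N^{-1}\scal{d}{\cdot-x_N}.
\]
For $m>N$, we have $\scal{d}{z_m-z_{m-1}}\ge48\cos(1/2)>40$. By \eqref{e:size}, each increment $q(t_n)-q(t_{n-1})$ has norm at most $3$, so $\scal{d}{x_m-x_{m-1}}>40-9$. Consequently,
\begin{equation}\label{e:ellN}
(\forall m\ge N)\quad\ell_N(x_m)\le\tfrac1{10},\qquad\text{and}\qquad\ell_N(z_m)\to-\infty.
\end{equation}
If $m\le N<n$, then $x_m=x_N-\eta d$ for some $\eta\ge0$, and \eqref{e:ell} gives
\begin{equation}\label{e:head}
\ell_n(x_m)\le\tfrac1{10}+\eta\norm d/N\le\tfrac1{10}+\eta\norm d^2/\theta_N=\ell_N(x_m).
\end{equation}

\smallskip\noindent
\emph{Step 5: the functions.}
Let $G\coloneqq\max\{0,\sup_{n\ge N}\ell_n\}$. By \eqref{e:ell}--\eqref{e:head},
\[
G(x_n)=\ell_N(x_n)\ge\tfrac1{10}\quad(n\le N),\qquad G(x_n)=\ell_n(x_n)=\tfrac1{10}\quad(n\ge N),
\]
and $G(z_m)=0$ for all large $m$. The slopes of the $\ell_n$ are bounded, so $G$ is a Lipschitz continuous convex function with $\min G=0$. For every $n\ge1$, the vector $y_n-x_n$ is the gradient of an affine minorant of $G$ that is exact at $x_n$. Hence $y_n-x_n\in\partial G(x_n)$, that is, $x_n=\Prox_Gy_n$.

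(i): Take $g\coloneqq G$.

(ii): Take the Moreau envelope $f(x)\coloneqq\min_y\bigl(G(y)+\norm{x-y}^2/2\bigr)$. It is convex with minimum $0$, and $\nabla f=\Id-\Prox_G$ is $1$-Lipschitz \cite[Chapter~12]{BC}. Thus $T=\Prox_G$ and the iterates are unchanged. Since $\ell_n-\norm{x_n^*}^2/2\le f\le G$ for $n>N$, we get $f(x_n)\to1/10$.

(iii): Let $P(x)$ be the real part of the first complex coordinate of $x$, and take $g(x)\coloneqq\max\{G(x),\tfrac1{10}\exp P(x_0-x)\}$. The sequence $(P(x_n))$ is increasing, so $g\ge G$ with equality at every $x_n$. Hence $y_n-x_n\in\partial g(x_n)$, and the iterates are again unchanged. Finally, $g>0$ everywhere and $g(z_m)\to0$.
\end{proof}

The two theorems combine into the announced characterization.

\begin{theorem}\label{t:iff}
For a regular sequence $(\alpha_n)$ in $[0,1]$, the following are equivalent:
\begin{enumerate}
\item $\sum(1-\alpha_n)=+\infty$.
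\item $h(x_n)\to\inf h$ for every $\HH$, all $f$, $g$, $\gamma$ satisfying Assumption~\ref{a:1}, and every $x_0$.
\item $\varliminf h(x_n)=\inf h$ for all such data.
\item $\varliminf h(x_n)=\min h$ for all such data with $\HH=\RR^8$, $g=0$, and $\Argmin f\ne\varnothing$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{t:pos} gives (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are clear, and Theorem~\ref{t:neg}(ii) gives (iv)$\Rightarrow$(i).
\end{proof}

Without regularity, (i) does not imply (ii), because the damping may act only at times when the iterates are almost at rest.

\begin{example}\label{x:irr}
Let $\HH=\ell^2$, $f=0$, and $\gamma=1$. There exist a sequence $(\alpha_n)$ in $\{0,1\}$ with infinitely many zeros, a Lipschitz continuous convex function $g$ with $\min g=0$, and a point $x_0$ such that $\varlimsup g(x_n)>0$.
\end{example}
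\begin{proof}
We assemble the iterates from two kinds of moves. A \emph{flight} consists of steps $x_{n+1}=y_{n+1}$ with $\alpha_n=1$. A \emph{bounce} starts at an iterate $x_n$ with velocity $d=x_n-x_{n-1}$. It is specified by an integer $L\ge2$ and a unit vector $\nu$ with $\omega\coloneqq\scal d\nu>0$. Its \emph{wall} is the affine function $\ell\coloneqq(\omega/L)\scal{\nu}{\cdot-x_n}$, and its steps are $x_{n+j}=y_{n+j}-\nabla\ell$ for $1\le j\le2L-1$. All its momentum coefficients equal $1$, except that $\alpha_{n+L}$ may be $0$.

In both cases, the $\nu$-component of the velocity after $j$ steps is $\omega(1-j/L)$. Hence
\[
\ell(x_{n+j})=\frac{\omega^2j(2L-1-j)}{2L^2}\ge0.
\]
This vanishes at both ends of the bounce and is at least $\omega^2/4$ for $j=L$. The exit velocity is $d-(2-1/L)\omega\nu$ if $\alpha_{n+L}=1$, and it is $-(1-1/L)\omega\nu$ if $\alpha_{n+L}=0$.

Start with a unit vector $x_0$, with $x_1\coloneqq0$, and with the initial wall $\scal{x_0}{\cdot}$. We add moves in stages and preserve the following property: each wall is nonpositive at all iterates $x_m$, $m\ge1$, outside its own bounce, and also on the ray that leaves the last iterate with the current velocity.

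At stage $k\ge1$, take the last iterate as the origin, and let $u$ be the unit vector along its velocity. Choose orthonormal vectors $e'$ and $e''$ orthogonal to $u$ and to the gradients of all existing walls. Put $v\coloneqq-\cos(2^{-k})u+\sin(2^{-k})e'$, so that $\scal{u+v}{u}=\scal{u+v}{v}>0$. Normalizing $e''+\eta(u+v)$ for a small $\eta>0$ gives a unit vector $w$ with
\[
\scal wu>0,\qquad\scal wv>0,\qquad\scal{v-w}{u+v}>0.
\]
The stage consists of four moves:
\begin{enumerate}
\item a flight along $u$ of length in $[D,D+1]$;
\item a bounce with $\nu=-v$ and one zero coefficient, which exits along $v$;
\item a flight along $v$ of length in $[D,D+1]$;
\item a bounce with $\nu=(v-w)/\norm{v-w}$ and no zero coefficient.
\end{enumerate}
Both bounces use the same $L$. Speeds never exceed $1$ between bounces, so such flight lengths are attainable. As $L\to+\infty$, the direction of the final velocity $d'$ tends to $w$. Fix $L\ge2^k$ so that $\scal{d'}{u}>0$ and $\scal{d'}{v}>0$. As $D\to+\infty$, the two bounces stay within bounded distance of $Du$ and $D(u+v)$, respectively. We check the required property for large $D$.

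The new iterates and the new ray lie in the span of $u,e',e''$ and have nonnegative $u$-coordinate. The old walls are therefore nonpositive there.

The first new wall increases along $u$ and decreases along $v$ and $d'$. It is thus nonpositive on both flights. As $D\to+\infty$, it tends to $-\infty$ at the old iterates, on the second bounce, and on the new ray.

The second new wall increases along $v$ and $u+v$ and decreases along $d'$. It is thus nonpositive on the second flight and on the new ray. It tends to $-\infty$ at the old iterates and on the first bounce, hence also on the first flight. This completes the stage.

Let $g$ be the supremum of $0$ and all walls. Then $g$ is convex and $1$-Lipschitz. It vanishes on the flights, and on each bounce it agrees with that bounce's wall. It also agrees with the initial wall at $x_1$. Thus $y_n-x_n\in\partial g(x_n)$ for all $n\ge1$. Stage $k$ multiplies the speed by at least $(1-2^{-k})^2\cos(2^{-k})$, and the product of these factors is positive. The values of $\omega$ in the moves (ii) are therefore bounded away from $0$, and so $\varlimsup g(x_n)>0$.
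\end{proof}

\section{Open problems}\label{s:open}

\begin{enumerate}[label=\textbf{Q\arabic*}]
\item What is the least dimension in which Theorem~\ref{t:neg} holds?
\item Theorem~\ref{t:neg}(ii) uses the standard step size $\gamma=1/\beta$. Is there a smooth example for each prescribed value of $\gamma\beta\in\left]0,1\right[$?
\item In Example~\ref{x:irr}, one still has $\varliminf h(x_n)=\inf h$. Does this equality follow from $\sum(1-\alpha_n)=+\infty$ alone?
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{l:seq}}\label{app:A}

Put $\underline a_n\coloneqq\min_{k\le n}a_k$, so that $\underline a_n\le a_n\le\kappa\underline a_n$. Let $J\coloneqq\lfloor\log_2N\rfloor$. Set $c_j\coloneqq\underline a_{2^j}$ for $0\le j\le J$, and $c_{J+1}\coloneqq0$. Then
\[
B\coloneqq\sum_{j=0}^J2^jc_j\ge\frac1\kappa\sum_{n=1}^Na_n\qquad\text{and}\qquad\sum_{j=0}^J2^j(c_j-c_{j+1})=\frac{B+c_0}{2}.
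\]
Call $j\in\{0,\dots,J\}$ \emph{good} if $j=0$ or $c_{j-1}\le8c_j$. Every other index satisfies $2^jc_j\le\frac14\,2^{j-1}c_{j-1}$, so these indices together contribute at most $B/4$ to the last sum. Hence
\begin{equation}\label{e:good}
\sum_{j\text{ good}}2^j(c_j-c_{j+1})\ge B/4.
\end{equation}

Fix a good $j$. Write $M\coloneqq2^j$, $w_n\coloneqq w_n^M$, and $W\coloneqq\min\{M,1/c_j\}\ge1$, with $1/0=+\infty$. Since $\alpha_n\le1-c_j$ for $n\le M$, the recursion \eqref{e:w} gives $w_n\le W$. We claim that
\begin{equation}\label{e:mass}
\sum_{n=1}^Mw_n\ge\frac{MW}{40\kappa}.
\end{equation}
This is clear for $j=0$. If $j\ge1$ and $M/2<n\le M$, then $a_n\le\kappa c_{j-1}\le8\kappa/W$. Multiply the identity $1=w_n-w_{n+1}+a_nw_{n+1}$ by $n-M/2$ and sum over these $n$. Summation by parts gives
\[
\frac{M^2}{8}\le\Bigl(1+\frac{4\kappa M}{W}\Bigr)\sum_{n=1}^Mw_n\le\frac{5\kappa M}{W}\sum_{n=1}^Mw_n,
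\]
which is \eqref{e:mass}.

Dividing \eqref{e:seq} by $W$, we now obtain
\[
\frac{2^j\mu}{40\kappa}\le\varphi+\sum_{n=1}^{2^j}\varepsilon_n\qquad\text{for every good }j.
\]
Multiply by $c_j-c_{j+1}\ge0$ and sum over the good indices. On the right, the coefficient of $\varphi$ is at most $c_0\le1$. The coefficient of $\varepsilon_n$ is at most $\sum_{j\le J,\,2^j\ge n}(c_j-c_{j+1})\le a_n$. By \eqref{e:good},
\[
\frac{\mu B}{160\kappa}\le\varphi+\sum_{n=1}^Na_n\varepsilon_n,
\]
and the lower bound on $B$ completes the proof. \qed

\section{Proof of Lemma~\ref{l:curve}}\label{app:B}

Put $k\coloneqq\min A(t)$, $R_-\coloneqq R_k$, and $R_+\coloneqq R_{\max A(t)}$. Both radii are $t^{3/5+o(1)}$. Let
\[
\rho\coloneqq\Bigl(\sum_jb_j'(t)^2\Bigr)^{1/2}=O(1/t).
\]
Let $\Lambda$ be the complex-linear map with $\Lambda\be_j=\be_j/R_j$ for $j\in A(t)$ and $\Lambda=0$ on $E(t)^\perp$. Then $\norm{\Lambda q(t)}=1$ and $\scal{\Lambda^2q(t)}{q'(t)}=\sum_jb_j(t)b_j'(t)=0$. By \eqref{e:der} and the hypotheses, the vector $\zeta\coloneqq w-\Lambda^2q(t)$ satisfies
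\begin{equation}\label{e:zeta}
\zeta\in E(t),\qquad\scal{\zeta}{q'(t)}=0,\qquad\norm\zeta\le2\rho+2t^{-7/6}.
\end{equation}
Set $F\coloneqq R_+\norm\zeta\le t^{-2/5+o(1)}$. Then $|\scal\zeta x|\le F\norm{\Lambda x}$ for all $x\in\CC^3$. In particular, $\scal{w}{q(t)}\ge1-F\ge1/2$, which is the first assertion. Also, $\norm w\le1/R_k+\norm\zeta\le2/R_k$.

Fix $s\ge S_1$ and write $\Delta\coloneqq q(s)-q(t)$. Suppose first that $s\ge S_{k+3}$. Since $t\le3S_{k+1}$,
\[
\scal w\Delta\le\norm w\norm{q(s)}\le\frac{2s^{3/5}}{R_k}\le\frac{6S_{k+1}}{R_kS_{k+3}^{2/5}}\,\frac st=6\ee^{-2k-13}\,\frac st.
\]
Here $s\ge2t$, so $\Psi(s,t)\ge s/(2t\log^5t)$. As $\log t=O(k^2)$, the required inequality holds for large $t$.

From now on, let $s<S_{k+3}$. If $b_j(s)\ne0$, then $j\le k+2$. Any $l\in A(t)$ with $\be_l=\be_j$ then satisfies $l\ge j$, so $\norm{\Lambda\be_j}\le1/R_j$. It follows that $\norm{\Lambda q(s)}\le1$. With $D\coloneqq\norm{\Lambda\Delta}$, we obtain
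\[
\scal{\Lambda^2q(t)}{\Delta}=\tfrac12\bigl(\norm{\Lambda q(s)}^2-1-D^2\bigr)\le-\tfrac12D^2,
\]
and therefore
\begin{equation}\label{e:FD}
\scal w\Delta\le\scal\zeta\Delta-\tfrac12D^2\le FD-\tfrac12D^2\le\tfrac12F^2.
\end{equation}
Put $u\coloneqq s-t$. If $|u|\le t/3$, then
\begin{equation}\label{e:D}
D^2=\sum_{j\in A(t)}\bigl|b_j(s)\ee^{\ii u/R_j}-b_j(t)\bigr|^2.
\end{equation}
The distance from $1$ to the ray $\RR_+\ee^{\ii\phi}$ is $|\sin\phi|$ if $\cos\phi\ge0$, and is $1$ otherwise. Hence
\begin{equation}\label{e:ray}
|c\ee^{\ii\phi}-b|\ge b|\phi|/6\qquad(b,c\ge0,\ |\phi|\le5).
\end{equation}
We distinguish four cases, noting that $\sqrt t<R_-<t^{7/10}<t/3$.

\smallskip\noindent
\emph{Case 1: $|u|\le R_-$.}
By \eqref{e:D} and \eqref{e:ray}, $D^2\ge u^2/(36R_+^2)=u^2t^{-6/5+o(1)}$. Since $\scal{\zeta}{q'(t)}=0$, Taylor's formula and \eqref{e:size} give $\scal\zeta\Delta\le u^2t^{-8/5+o(1)}$. Thus $\scal w\Delta\le0$ by \eqref{e:FD}.

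\smallskip\noindent
\emph{Case 2: $|u|\ge t^{7/10}$.}
Here $\Psi(s,t)\ge t^{-3/5+o(1)}$, whereas $F^2\le t^{-4/5+o(1)}$. The claim follows from \eqref{e:FD}.

\smallskip\noindent
\emph{Case 3: $R_-<|u|<t^{7/10}$ and $\rho\le t^{-11/10}$.}
Here $\Psi(s,t)\ge t^{-4/5+o(1)}$, whereas \eqref{e:zeta} gives $F^2\le t^{-1+o(1)}$. The claim again follows from \eqref{e:FD}.

\smallskip\noindent
\emph{Case 4: $R_-<|u|<t^{7/10}$ and $\rho>t^{-11/10}$.}
By \eqref{e:FD}, it suffices to show that $D\ge2F$. Since $7/6>11/10$, \eqref{e:zeta} gives $F\le(2+o(1))\rho R_+$. If $|u|\ge5R_+$, then \eqref{e:D} and Taylor's formula yield
\[
D\ge\Bigl(\sum_j\bigl(b_j(s)-b_j(t)\bigr)^2\Bigr)^{1/2}\ge\rho|u|-O(u^2/t^2)=(1-o(1))\rho|u|\ge2F.
\]
Suppose finally that $|u|<5R_+$. Because $\rho>0$, there is a $j$ with $S_j<t<2S_j$. Then $R_+=R_j$ and $\chi'(t/S_j)=S_j\rho\ge t^{-1/10}/2$. A nonnegative function on $\RR$ with bounded second derivative satisfies Glaeser's inequality $(\chi')^2\le2\norm{\chi''}_\infty\chi$, as one sees by minimizing its quadratic Taylor upper bound. Hence $b_j(t)\ge(2/\pi)\chi(t/S_j)\ge t^{-1/5+o(1)}$. By \eqref{e:D} and \eqref{e:ray},
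\[
D\ge\frac{b_j(t)R_-}{6R_+}\ge t^{-1/5+o(1)}\ge2F.
\]
This completes the proof. \qed

\end{document}
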